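# A Layerwise Approach to Efficient Estimation of Stable Deep Compositions in Shift Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_j=\theta+\varepsilon_j$, $j=1,\dots,n$, be i.i.d. observations in $\mathbb R^d$ with unknown mean $\theta$ and unknown covariance $\Sigma\preceq I_d$. We estimate $f(\theta)$ when $f$ is a known deep network whose Jacobians between layers are bounded at $\theta$. Suppose that the activations have smoothness $s$ and act on blocks of $n^\beta$ coordinates, that the effective dimension is $n^\alpha$, and that the curvatures of the layers sum to $n^\gamma$. If
$$\beta+2\gamma<1,\qquad s>1+\frac{\alpha+2\gamma}{1-\beta},$$
and the noise satisfies a finite moment condition, an estimator computed in one pass through the network has the efficient first-order expansion. The exponent $\alpha$ may exceed one. For $\alpha>0$, $\beta\le\alpha$ and $\beta<1$, reversing either inequality rules out the rate $n^{-1/2}$ in the worst case. For bounded depth and strip-analytic scalar activations such as $\tanh$, a second estimator allows width $e^{o(n)}$ under Gaussian noise and width $e^{o(\sqrt n)}$ under two moments. At width $e^{20n}$, an explicit $\tanh$ network has no uniformly consistent estimator.

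## 1 Introduction

Let
$$x_j=\theta+\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$
where $\theta\in\mathbb R^d$ is unknown and the $\varepsilon_j$ are i.i.d. and centered, with unknown covariance $\Sigma\preceq I_d$. For a known function $f$ we seek an estimator that is as accurate, to first order, as in fixed dimension:
$$\hat f=f(\theta)+\langle\nabla f(\theta),\bar x-\theta\rangle+o_P(n^{-1/2}).\tag{1.2}$$

Smoothness thresholds for this problem originate with Ibragimov, Nemirovski and Khasminskii [5, 12]. For standard Gaussian noise and $d=n^\alpha$, Koltchinskii and Zhilova [9] showed that the threshold for Hölder classes is $s=1/(1-\alpha)$. Zhou, Li and Zhang [19], Koltchinskii and Li [8], and Chang and Kuchibhotla [4] treated non-Gaussian noise, and [4] also covers infinitely smooth functions. These general results require $\bar x-\theta$ to be small in a norm in which $f$ is smooth. For isotropic noise and the Euclidean norm, this means $d=o(n)$. Additive functions can be treated coordinate by coordinate in larger dimension [3, 18].

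Our starting point is the work of Zhou and Li [17]. They measure smoothness by a Fourier norm of Barron type [1], so their functions are superpositions of ridge functions, that is, networks with one hidden layer. Their estimator applies Kolmogorov's correction [7] to each ridge function. Each of these sees only one-dimensional noise, so the dimension enters only through the norm of $f$. We ask whether this advantage survives composition.

The difficulty appears with two layers. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one near zero and is supported in $[-1/100,1/100]$, and let
$$f(\theta)=\psi\Big(d^{-1/2}\sum_{i=1}^d\theta_i^2\Big).\tag{1.3}$$
Take standard Gaussian noise, $\theta=0$ and $d\ge n^2$. With probability tending to one, $f$ vanishes near the sample mean and near every subsample mean. Jackknife estimators of any order, and Taylor expansions of any order around such means, then return $0$, although $f(0)=1$. The bias has to be removed inside the network.

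Correcting each layer with $k$ independent estimates of its input would use $k^L$ batches at depth $L$. In Section 3 we construct an estimator whose number of batches does not depend on the depth. It carries a fixed number of channels through the network and lowers their degree in the data after every multiplication.

Section 4 bounds its error uniformly in depth and width, for networks whose Jacobians between layers are bounded at the true $\theta$. Section 5 deduces (1.2), under a finite moment condition, when
$$\beta+2\gamma<1,\qquad s>1+\frac{\alpha+2\gamma}{1-\beta}.\tag{1.4}$$
Here $n^\alpha$, $n^\beta$ and $n^\gamma$ bound the effective dimension, the block size of the activations and the total curvature. The classical threshold is the case $\beta=\alpha$, $\gamma=0$. For scalar activations and bounded total curvature, the condition becomes $s>1+\alpha$, with no upper limit on $\alpha$.

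Section 6 shows that (1.4) is sharp up to its boundary when $\alpha>0$, $\beta\le\alpha$ and $\beta<1$. Section 7 treats scalar activations that are analytic in a strip. For Gaussian noise and bounded depth, the logarithm of the critical width is then of order $n$.

Several ingredients come from elsewhere. Degenerate multilinear expansions are central to [19], and their algebra is that of polar forms [13]. Lowering the degree after each product is modelled on the secure computation protocol of Ben-Or, Goldwasser and Wigderson [2]. Jacobians between layers are used in generalization bounds in [16]. Luedtke [11] performs first-order debiasing through a computational graph, and Syed and Wang [14] debias nested expectations recursively.

## 2 Preliminaries and Notations

### 2.1 Notations

We write $|\cdot|$ for Euclidean norms and cardinalities, and $\|\cdot\|$ for operator norms of linear and multilinear maps. Put $[N]=\{1,\dots,N\}$ and $(K)_j=K(K-1)\cdots(K-j+1)$. Smoothness is written $s=k+\nu>1$, with $k$ an integer and $0<\nu\le1$. Set $s_1=(s-1)\wedge1$ and $\sigma_f^2=\langle\Sigma\nabla f(\theta),\nabla f(\theta)\rangle$. Our moment condition is
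$$\big(\mathbb E|\langle u,\varepsilon_1\rangle|^p\big)^{1/p}\le M\langle\Sigma u,u\rangle^{1/2}\quad\text{for all }u\in\mathbb R^d.\tag{$\mathrm M_p$}$$

### 2.2 Networks, curvature and stability

The units of layer $\ell=1,\dots,L$ form a finite measure space $(\mathcal V_\ell,\mu_\ell)$. Let $\mathcal H_\ell=L^2(\mu_\ell;\mathbb R^b)$, with norm $\|\cdot\|_2$. Let $\mathcal Z_\ell$ be the space of bounded measurable maps $\mathcal V_\ell\to\mathbb R^b$, with norm $\|z\|_*=\|z\|_2\vee\sup_v|z(v)|$. Put $\mathcal H_0=\mathbb R^d$ and $\mathcal Z_{L+1}=\mathbb R$. The main case is a *finite* network, in which each $\mu_\ell$ is a counting measure and both norms are Euclidean.

**Definition 1.** A network of block size $b$ consists of bounded linear maps $W_\ell:\mathcal H_{\ell-1}\to\mathcal Z_\ell$ and $C^k$ activations $\phi_{\ell,v}:\mathbb R^b\to\mathbb R^b$. The activations are measurable in $v$, with $\phi_{\ell,v}(0)$ and $\phi'_{\ell,v}(0)$ bounded in $v$. The network computes
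$$h_0=\theta,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell(v)=\phi_{\ell,v}(z_\ell(v)),\qquad f(\theta)=z_{L+1}.$$
Layer $\ell$ has *curvature* at most $\Gamma_\ell$ if each of its activations satisfies, for all $x,y$,
$$\|\phi^{(j)}(x)\|\le\Gamma_\ell\quad(2\le j\le k),\qquad\|\phi^{(k)}(x)-\phi^{(k)}(y)\|\le\Gamma_\ell|x-y|^\nu .$$
The *total curvature* is $\Gamma=1\vee\sum_\ell\Gamma_\ell$. The *effective dimension* is
$$\mathfrak d=1\vee\min\{\operatorname{tr}\Sigma,\ b\max_\ell\mu_\ell(\mathcal V_\ell)\}.$$

**Definition 2.** Let $D_\ell$ be multiplication by $\phi'_{\ell,v}(z_\ell(v))$, and let
$$G_{\ell,m}=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{m+1}W_{m+1}:\mathcal H_m\to\mathcal Z_\ell .$$
For $\Lambda\ge1$, the network is *$\Lambda$-stable at $\theta$* if $\|G_{\ell,m}\|\le\Lambda$ for all $0\le m<\ell\le L+1$.

By the chain rule, $G_{L+1,0}=\langle\nabla f(\theta),\cdot\rangle$. Stability bounds each weight operator, including the output vector. It is required only at the true parameter.

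**Examples.**

(a) A feedforward network with weight matrices of norm at most one and a fixed 1-Lipschitz scalar activation of bounded curvature has $\Lambda=1$ and $\Gamma\lesssim L$.

(b) A residual network $u_{\ell+1}=u_\ell+L^{-1}A_\ell\phi(B_\ell u_\ell)$ with such weights and activation has $\Lambda,\Gamma=O(1)$ for every $L$. Here $u_\ell$ is carried by identity activations, which have curvature zero.

(c) A function in the unit Hölder ball of $\mathbb R^d$ is a network with one unit, $b=d$ and $\Lambda=\Gamma=1$.

(d) The unit ball of [17] consists of the $f$ for which $\mu(d\zeta)=(2\pi)^{-d/2}|\mathcal Ff(\zeta)|(1\vee|\zeta|^s)\,d\zeta$ has mass at most one. Such an $f$ is a network with $z_1(\zeta)=\langle\zeta/|\zeta|,\theta\rangle$ and
$$\phi_\zeta(t)=\cos\big(|\zeta|t+\arg\mathcal Ff(\zeta)\big)/(1\vee|\zeta|^s).$$
It has $L=b=\mathfrak d=\Lambda=1$ and $\Gamma\le2$.

## 3 Bias Reduction and Estimator Construction

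Fix an integer $K\ge1$ and put $N=3K$. Discard fewer than $N$ observations so that $N$ divides $n$; this does not affect (1.2). Split the sample into $N$ equal batches, with means $y_i=\theta+e_i$.

Bias comes from products in which some $e_i$ occurs twice. We define a multiplication that deletes such products, up to degree $K$, without knowledge of $\theta$.

Let $\mathbb V$ be the space of real functions on the $K$-element subsets $S\subset[N]$, which we call *channels*. For $\xi,\eta\in\mathbb V$ and $Q\subset[N]$ with $|Q|=2K$, put
$$(\xi*\eta)(Q)=\binom{2K}{K}^{-1}\sum_{S\subset Q,\ |S|=K}\xi(S)\,\eta(Q\setminus S),\qquad U\xi=\xi*\mathbf 1 .$$
If $Q$ is identified with its complement, $\binom{2K}{K}U$ is the adjacency matrix of the Kneser graph on the channels. Its eigenvalues are $(-1)^j\binom{2K-j}{K-j}$, $0\le j\le K$ [10]. Hence $U$ is invertible, and we define
$$\xi\star\eta=U^{-1}(\xi*\eta).$$
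This product is commutative and has unit $\mathbf 1$. It need not be associative, so longer products are evaluated from the left.

For example, if $K=1$, then $(\xi\star\xi)_1=\xi_1\xi_2+\xi_1\xi_3-\xi_2\xi_3$. With $\xi_i=\theta+e_i$ this equals $\theta^2+2\theta e_1$ plus centered quadratic terms. The square is unbiased, and to first order its first channel still depends only on the first batch.

For $X\in\mathbb V\otimes\mathbb R^b$, let $\bar X$ be the average over channels and let $|X|=\max_S|X(S)|$. If $X=\sum_a\xi_a\otimes u_a$ and $A$ is $j$-linear, put
$$A[X^{\star j}]=\sum_{a_1,\dots,a_j}(\xi_{a_1}\star\cdots\star\xi_{a_j})\otimes A[u_{a_1},\dots,u_{a_j}].$$
By multilinearity, this does not depend on the decomposition of $X$. For an activation $\phi$ and $c\in\mathbb R^b$, define
$$\mathcal T_c\phi(X)=\phi(c)\mathbf 1+\sum_{j=1}^k\frac1{j!}\phi^{(j)}(c)\big[(X-c\mathbf 1)^{\star j}\big].$$

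The estimator is the output of the forward pass
$$Y_0(S)=\frac1K\sum_{i\in S}y_i,\qquad X_\ell(S)=W_\ell Y_{\ell-1}(S),\qquad Y_\ell(v)=\mathcal T_{\bar X_\ell(v)}\phi_{\ell,v}\big(X_\ell(v)\big),$$
in which weights act channel by channel and activations act unit by unit. We set
$$\hat f=\bar X_{L+1},\qquad\hat\sigma^2=\frac12\binom NK^{-1}\sum_S\big(X_{L+1}(S)-\hat f\big)^2.\tag{3.1}$$
Each weight operator is applied $\binom{3K}{K}$ times. The number of derivative evaluations per unit depends only on $k$ and $K$.

**Lemma 1.** For $T\subset[N]$ with $|T|\le K$, let $\chi_T(S)=1\{T\subset S\}/(K)_{|T|}$.

(i) If $|T|+|T'|\le K$, then $\chi_T\star\chi_{T'}$ equals $\chi_{T\cup T'}$ when $T\cap T'=\emptyset$, and equals $0$ otherwise.

(ii) If $\phi$ has curvature at most $\Gamma_\ell$, then $|\mathcal T_{\bar X}\phi(X)-\mathcal T_c\phi(X)|\le C_{s,K}\Gamma_\ell|X-c\mathbf 1|^s$ for every $c$.

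## 4 Bound on the Remainder

Put
$$\rho=\sqrt{b/n},\qquad\kappa=\Gamma\rho,\qquad\delta=\sqrt{\mathfrak d/n}\,\big(\Gamma\rho^{s-1}+\kappa^K\big).$$

**Theorem 4.1.** Under model (1.1), assume $(\mathrm M_p)$ with $p\ge2s$. Suppose that the network is $\Lambda$-stable at $\theta$ and that $\kappa\le1$. There are $c,C>0$, depending only on $s,K,p,M,\Lambda$, with the following property. If $t\ge1$ and $\Gamma(t\delta)^{s_1}\le c$, then
$$\max_S\Big|X_{L+1}(S)-f(\theta)-\frac1K\sum_{i\in S}\langle\nabla f(\theta),e_i\rangle\Big|\le t\Big(\delta+\frac\kappa{\sqrt n}\Big)\tag{4.1}$$
with probability at least $1-C/t-C\sqrt{\mathfrak d\kappa^p/b}$. On this event the same bound holds for $|\hat f-f(\theta)-\langle\nabla f(\theta),\bar x-\theta\rangle|$.

*Remark 1.* Depth and width enter only through $\Gamma$, $\Lambda$ and $\mathfrak d$. For bounded $\Gamma$ and $\Lambda$, $b\le d$ and $K=k$, the error is
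$$O_P\Big(n^{-1/2}+\sqrt{d/n}\,(b/n)^{(s-1)/2}\Big)\tag{4.2}$$
whenever this rate tends to zero. The second term is $(d/n)^{s/2}$ for $b=d$, and $\sqrt d\,n^{-s/2}$ for $b=1$.

## 5 Asymptotic Normality and Efficiency

In asymptotic statements, the network, the noise distribution and $\theta$ may depend on $n$. The constants $s,K,p,M,\Lambda$ are fixed.

**Theorem 5.1.** Under model (1.1), let the network be $\Lambda$-stable at $\theta$. Suppose that $\mathfrak d\lesssim n^\alpha$, $b\lesssim n^\beta$ and $\Gamma\lesssim n^\gamma$, where $\alpha,\beta,\gamma\ge0$ satisfy (1.4). Choose $K>\alpha/(1-\beta-2\gamma)$, and assume $(\mathrm M_p)$ with
$$p\ge2s,\qquad p>\frac{2(\alpha-\beta)}{1-\beta-2\gamma}.$$
Then $\hat f$ satisfies (1.2). If in addition $\liminf\sigma_f>0$, the following hold.

(i) $\sqrt n(\hat f-f(\theta))/\sigma_f\Rightarrow\mathcal N(0,1)$, and $(\hat f-f(\theta))/\hat\sigma$ converges to Student's distribution with $3K-1$ degrees of freedom.

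(ii) Suppose that the noise is Gaussian. Let $\mathcal L$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z\sim\mathcal N(0,1)$. Then
$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{|\theta'-\theta|\le R/\sqrt n}\mathbb E_{\theta'}\mathcal L\Big(\frac{\sqrt n\,(T-f(\theta'))}{\sigma_f}\Big)=\mathbb E\mathcal L(Z),$$
and $\hat f$ attains this value.

*Remark 2.* When $\gamma=0$, the choices $K=k$ and $p=2s$ suffice. When $s\le2$, the estimator equals $f(\bar x)$. Thus the plug-in estimator is already efficient for every $\alpha<1$ if $s=2$, $b=1$ and $\Gamma=O(1)$.

The theorem also reaches implicitly defined functions. Let $B$ be a matrix with $d$ orthonormal columns. Let $g:\mathbb R\to\mathbb R$ be a fixed function of smoothness $s$ and bounded curvature, with $g(0)=0$ and $0<\lambda\le g'\le1$. Applying $g$ coordinatewise, define $u(\theta)$ by $B^\top g(Bu(\theta))=\theta$.

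**Corollary 5.1.** Let $f(\theta)=\langle a,u(\theta)\rangle$ with $|a|=1$. Suppose that $d\le n^\alpha$, $s>1+\alpha$, $|u(\theta)|\le n^{O(1)}$, and that $(\mathrm M_{2s})$ holds. Apply (3.1), with $K=k$, to $\langle a,u_{L+1}\rangle$, where $L=\lceil\log^2n\rceil$ and
$$u_1=\theta,\qquad u_{\ell+1}=B^\top(\mathrm{id}-g)(Bu_\ell)+\theta .$$
The resulting estimator satisfies (1.2) for $f$.

*Remark 3.* Consider logistic regression with any fixed design of full column rank, $n$ independent replicates at each design point, and linear predictors in a known fixed bounded interval. Orthonormalize the design to obtain $B$, and let $x_j$ be $B^\top$ times the $j$th response vector, with responses shifted by $-1/2$. Modify the logistic mean function outside the interval so that its derivative is bounded below. Then $\Sigma$ is the Fisher information and $\nabla f=\Sigma^{-1}a$. Each contrast is therefore estimated with the Cramér–Rao asymptotic variance when the number of parameters is any fixed power of $n$.

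## 6 Lower Bounds

In this section the noise is $\mathcal N(0,I_d)$.

**Theorem 6.1.** Let $s>1$, $\Gamma\ge1$ and $1\le b\le d\wedge n$. Consider the following cases:

(i) $b\ge32\log(5d)$ and $r=\Gamma\sqrt{d/n}\,(b/n)^{(s-1)/2}$;

(ii) $b=1$ and $r=\Gamma\sqrt d\,(n\log(ed))^{-s/2}$;

(iii) $s\ge2$ and $r=n^{-1/2}\min\{\Gamma\sqrt{b/n},\,d^{1/4}\}$.

In each case there is a finite network of block size $b$, smoothness $s$ and total curvature at most $\Gamma$ such that
$$\inf_T\sup_{\theta\in\Theta}\mathbb P_\theta\big(|T-f(\theta)|\ge c_s r\big)\ge1/4,$$
where $\Theta$ is the set of points at which the network is $1$-stable.

*Remark 4.* Let $d\asymp n^\alpha$, $b=\lfloor n^\beta\rfloor\le d$ and $\Gamma=n^\gamma$, with $\alpha>0$ and $\beta<1$. If the second inequality in (1.4) is strictly reversed, case (i) or (ii) gives $\sqrt n\,r\to\infty$. If the first is strictly reversed, case (iii) gives the same conclusion for $s\ge2$, while for $s<2$ the second inequality is reversed too. So (1.4) is sharp up to its boundary. For bounded $\Gamma$ and $b\ge32\log(5d)$, case (i) and the usual bound for linear functions show that (4.2) is the minimax rate in probability whenever it tends to zero.

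The next result shows that local regularity of $f$ cannot account for Theorem 5.1. A global representation is needed.

**Theorem 6.2.** Let $d\ge n^2\vee32$. There is a function $f:\mathbb R^d\to[-1,1]$ with
$$\inf_T\sup_\theta\mathbb P_\theta(|T-f(\theta)|\ge1)\ge1/4$$
that coincides, on every open ball of radius $d^{1/4}/40$, with a finite network having $L=2$ and $b=1$. That network is $C$-stable throughout the ball and has total curvature at most $C_s$ for every $s>1$.

## 7 Estimation with Analytic Activations

Consider a finite network with $b=1$ and at most $w$ units per layer. Assume that
$$\text{each activation extends holomorphically to }|\operatorname{Im}z|<1,\text{ with }|\phi''|\le A\text{ there},\tag{7.1}$$
where $A$ is fixed. This covers linear, $\tanh$, logistic, softplus and GELU units.

For a polynomial map $P$ of degree at most $K$ and independent batch means $y_1,\dots,y_K$, let
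$$\mathcal U(P)=\frac1{K!}\sum_{\emptyset\ne S\subset[K]}(-1)^{K-|S|}|S|^K\,P\Big(\frac1{|S|}\sum_{i\in S}y_i\Big).$$
By the polarization identity, this is the unique symmetric function of $y_1,\dots,y_K$ that is affine in each argument and equals $P$ on the diagonal [13]. It is unbiased for $P(\theta)$.

Put $K=\lceil3\log(wn)\rceil$, and set
$$(J,\epsilon_n)=\begin{cases}\big(1,\ L^3\log(wn)/n\big)&\text{for Gaussian noise},\\ \big(2K+1,\ L^3\log^2(wn)/n\big)&\text{for general noise}.\end{cases}$$
Let $n_0=\lceil L^2\epsilon_n^{-1/2}\rceil$. Reserve $JK$ fresh batches of size $n_0$ for each layer $\ell$. Let $\mathcal U_\ell(P)$ be the coordinatewise median of the $J$ independent copies of $\mathcal U(P)$ that they provide.

We construct polynomial maps $H_{\ell,i}$ on $\mathbb R^d$, of degree at most $i$, for $0\le i\le K$. Start with $H_{0,1}(x)=x$ and $H_{0,i}=0$ for $i\ne1$. For $\ell=1,\dots,L$, put
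$$u_{\ell,i}=\mathcal U_\ell(W_\ell H_{\ell-1,i}),\qquad Z_{\ell,i}=W_\ell H_{\ell-1,i}-u_{\ell,i}\qquad(1\le i\le K),$$
$$c_\ell=W_\ell H_{\ell-1,0}+\sum_{i=1}^Ku_{\ell,i},\qquad H_{\ell,i}=[t^i]\ \phi_\ell\Big(c_\ell+\sum_{j=1}^Kt^jZ_{\ell,j}\Big).$$
Here $\phi_\ell$ applies the activations coordinatewise, and $[t^i]$ extracts a Taylor coefficient at $t=0$. Each order is thus recentered before it meets the next activation, much like the subtraction of counterterms in renormalization.

Finally, split the remaining observations into $K$ equal batches, discarding fewer than $K$, and set
$$\tilde f=\mathcal U(F),\qquad F=W_{L+1}\sum_{i=0}^KH_{L,i}.$$

**Theorem 7.1.** (i) Under model (1.1), assume (7.1), $\Lambda$-stability at $\theta$, and $\epsilon_n\to0$. Then
$$\sqrt n\,\big(\tilde f-f(\theta)-\langle\nabla f(\theta),\bar x-\theta\rangle\big)=O_P(\epsilon_n^{1/4}).$$
In the general case, no moment assumption beyond $\Sigma\preceq I_d$ is needed.

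(ii) Let the noise be $\mathcal N(0,I_d)$, let $\log d\ge20n$, and let $f(\theta)=d^{-1/2}\sum_{i\le d}\tanh\theta_i$. For all large $n$,
$$\inf_T\sup_\theta\mathbb P_\theta(|T-f(\theta)|\ge1)\ge1/4 .$$

*Remark 5.* The network in (ii) has width $d$ and is $1$-stable everywhere. For Gaussian noise and bounded depth, the condition $\log w=o(n)$ therefore identifies the correct scale. Part (i) places no restriction on the input dimension.

## 8 Conclusion and Discussion

For stable networks, the smoothness needed for efficiency is governed by the block size, the effective dimension and the total curvature through (1.4). The threshold $1/(1-\alpha)$ corresponds to one activation acting on all coordinates at once.

Our upper bounds hold in probability; we have not bounded the mean squared error. Exponents on the boundary of (1.4) are not treated, and for $b=1$ the upper and lower rates differ by a power of $\log d$. We do not know whether the factor $L^3$, or the second logarithm for general noise, is needed in Theorem 7.1. ReLU activations have $s=1$ and are not covered.

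## 9 Proofs

Throughout, $\sigma=n^{-1/2}$. We use two further lemmas, proved in Section 9.5.

**Lemma 2.** Assume $(\mathrm M_p)$ with $p\ge2$. If $F$ is multilinear in $(e_i)_{i\in T}$, $|T|\le K$, and takes values in a Euclidean space, then $(\mathbb E|F|^p)^{1/p}\le C_{p,M,K}(\mathbb E|F|^2)^{1/2}$.

**Lemma 3.** If the network is $\Lambda$-stable at $\theta$ and $\Gamma|u|^{s_1}\le c_\Lambda$, then it is $2\Lambda$-stable at $\theta+u$, and $|\nabla f(\theta+u)-\nabla f(\theta)|\le C_\Lambda\Gamma|u|^{s_1}$.

### 9.1 Proof of Theorem 4.1

**Step 1: an oracle expansion.** Below, $T$ ranges over the nonempty subsets of $[N]$ with $|T|\le K$. Put $h_{0,\{i\}}=e_i$, and $h_{0,T}=0$ for $|T|\ge2$. Define
$$z_{\ell,T}=W_\ell h_{\ell-1,T},\qquad h_{\ell,T}=D_\ell z_{\ell,T}+q_{\ell,T},$$
$$q_{\ell,T}(v)=\sum_{j=2}^k\frac1{j!}\sum_{T_1\sqcup\dots\sqcup T_j=T}\phi^{(j)}_{\ell,v}(z_\ell(v))\big[z_{\ell,T_1}(v),\dots,z_{\ell,T_j}(v)\big].$$
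The inner sum runs over ordered partitions into nonempty sets. Each $z_{\ell,T}$ is multilinear in $(e_i)_{i\in T}$, so coefficients with disjoint index sets are independent. Unrolling the recursion gives
$$z_{\ell,\{i\}}=G_{\ell,0}e_i,\qquad z_{\ell,T}=\sum_{1\le m<\ell}G_{\ell,m}q_{m,T}\quad(|T|\ge2).\tag{9.1}$$

**Step 2: the size of the coefficients.** We claim that, for every linear functional $\lambda$ on $\mathcal Z_\ell$ of norm at most one,
$$\mathbb E\lambda(z_{\ell,T})^2\le C\sigma^2\kappa^{2|T|-2}\qquad(\ell\le L+1),\tag{9.2}$$
and that, for $\ell\le L$,
$$\sup_v\mathbb E|z_{\ell,T}(v)|^2\le C\rho^2\kappa^{2|T|-2},\qquad\mathbb E\|z_{\ell,T}\|_2^2\le C\mathfrak d\sigma^2\kappa^{2|T|-2}.\tag{9.3}$$
The first bound in (9.3) follows by applying (9.2) to the $b$ coordinates at $v$. We prove the other two by induction on $|T|$.

For $|T|=1$, they follow from (9.1) and $\operatorname{Cov}(e_i)=N\Sigma/n$. In particular, $\mathbb E\|z_{\ell,T}\|_2^2$ is bounded both by $C\sigma^2\operatorname{tr}\Sigma$ and by $C\rho^2\mu_\ell(\mathcal V_\ell)$.

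Let $|T|\ge2$, and let $q$ be one summand of $q_{m,T}$. For $a\in\mathcal H_m$ we can write $\langle a,q\rangle=\langle a',z_{m,T_1}\rangle$, where $a'$ is independent of $z_{m,T_1}$ and
$$|a'(v)|\le\Gamma_m|a(v)|\prod_{i=2}^j|z_{m,T_i}(v)|.$$
Apply (9.2) conditionally on $a'$, and then use independence and (9.3). Since $\rho\le\kappa$,
$$\mathbb E\langle a,q\rangle^2\le C\Gamma_m^2\|a\|_2^2\,\sigma^2\rho^{2j-2}\kappa^{2|T|-2j}\le C\Gamma_m^2\|a\|_2^2\,\sigma^2\rho^2\kappa^{2|T|-4}.$$
Likewise, integrating the first factor over $v$ and bounding the expectations of the others uniformly gives
$$\mathbb E\|q\|_2^2\le C\Gamma_m^2\,\mathfrak d\sigma^2\rho^2\kappa^{2|T|-4}.$$
Insert these bounds in (9.1). Stability, Minkowski's inequality and $\sum_m\Gamma_m\rho\le\kappa$ prove the claim. The induction has only $K$ steps, so its constants do not depend on $L$.

**Step 3: the error made in one layer.** Put
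$$X_\ell^\circ=z_\ell\mathbf 1+\sum_Tz_{\ell,T}\chi_T,\qquad Y_\ell^\circ=h_\ell\mathbf 1+\sum_Th_{\ell,T}\chi_T .$$
Then $Y_0^\circ=Y_0$ and $X_\ell^\circ=W_\ell Y_{\ell-1}^\circ$. Define functions of the unit $v$ by
$$\tau_\ell=\sum_T|z_{\ell,T}|,\qquad\omega_\ell=\sum_{j=2}^k\ \sum_{|T_1|+\dots+|T_j|>K}\ \prod_{i=1}^j|z_{\ell,T_i}|,$$
where the sets $T_i$ may now overlap. Expand $\mathcal T_{z_\ell}\phi(X_\ell^\circ)$ at a unit $v$. By Lemma 1(i), the terms with $\sum|T_i|\le K$ add up to exactly $Y_\ell^\circ$. The remaining terms are bounded by $C\Gamma_\ell\omega_\ell$.

Let $\Delta_\ell=X_\ell-X_\ell^\circ$ and $E_\ell=Y_\ell-Y_\ell^\circ-D_\ell\Delta_\ell$. Lemma 1(ii) with $c=z_\ell(v)$, together with multilinearity, gives at each unit
$$\begin{aligned}|E_\ell|&\le C\Gamma_\ell\Big((\tau_\ell+|\Delta_\ell|)^s+\omega_\ell+\sum_{j=2}^k(\tau_\ell+|\Delta_\ell|)^{j-1}|\Delta_\ell|\Big)\\&\le C\Gamma_\ell\Big(\tau_\ell^s+\omega_\ell+\big(\tau_\ell+|\Delta_\ell|+|\Delta_\ell|^{s-1}\big)|\Delta_\ell|\Big).\end{aligned}\tag{9.4}$$
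The second line uses $x^{j-1}\le x+x^{s-1}$ for $x\ge0$.

Hölder's inequality, Lemma 2 and (9.3) give
$$\int\mathbb E\tau_\ell^{p'}d\mu_\ell\le C\mathfrak d\sigma^2\rho^{p'-2}\quad(2\le p'\le p),\qquad\mathbb E\|\omega_\ell\|_2^2\le C\mathfrak d\sigma^2\rho^2\kappa^{2K-2}.\tag{9.5}$$
For the second bound, note that $2j\le p$. A product of $j$ factors therefore contributes at most $C\mathfrak d\sigma^2\rho^{2j-2}\kappa^{2(\sum|T_i|-j)}$, and $\rho\le\kappa\le1$.

**Step 4: propagation through the layers.** Since $\Delta_1=0$ and $\Delta_{\ell+1}=W_{\ell+1}(D_\ell\Delta_\ell+E_\ell)$, we have
$$\Delta_\ell=\sum_{1\le m<\ell}G_{\ell,m}E_m .$$
Put $a_\ell=\max_S\|\Delta_\ell(S)\|_*$. For $\eta>0$, put $\tau_m^+=\tau_m1\{\tau_m>\eta/\Gamma\}$. Stability and (9.4) yield
$$a_\ell\le C_0\sum_{m<\ell}\Gamma_m\Big[\|\tau_m^s+\omega_m\|_2+\Big(\frac\eta\Gamma+\|\tau_m^+\|_2+a_m+a_m^{s-1}\Big)a_m\Big],\tag{9.6}$$
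with $C_0\ge1$ independent of $\eta$. Choose $\eta=c=1/(8C_0)$, and let
$$R_1=\sum_m\Gamma_m\|\tau_m^s+\omega_m\|_2,\qquad R_2=\sum_m\Gamma_m\|\tau_m^+\|_2 .$$
By (9.5) with $p'=2s$, we have $\mathbb ER_1\le C\delta$. Since $(\tau_m^+)^2\le(\Gamma/\eta)^{p-2}\tau_m^p$, we also have
$$\mathbb ER_2\le C\Gamma\sigma\sqrt{\mathfrak d}\,\kappa^{p/2-1}=C\sqrt{\mathfrak d\kappa^p/b}.$$
By Markov's inequality, the event $\{R_1\le t\delta/(2C_0),\ R_2\le\eta\}$ has the stated probability.

Work on this event, and note that the hypothesis on $t$ gives $t\delta\le1$. If $a_m\le t\delta$ for all $m<\ell$, then (9.6) gives
$$a_\ell\le t\delta/2+C_0(2\eta+2c)\,t\delta=t\delta .$$
By induction, $a_{L+1}\le t\delta$.

Finally,
$$X^\circ_{L+1}(S)=f(\theta)+\frac1K\sum_{i\in S}\langle\nabla f(\theta),e_i\rangle+\sum_{|T|\ge2}z_{L+1,T}\chi_T(S).$$
By (9.2), the last sum is at most $t\sigma\kappa$ in absolute value for all $S$, except with probability $C/t$. This proves (4.1). Averaging over $S$ gives the assertion about $\hat f$. ∎

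### 9.2 Proofs of Theorem 5.1 and Corollary 5.1

The assumptions give $\kappa\lesssim n^{-(1-\beta-2\gamma)/2}\to0$, and
$$\sqrt n\,\delta\lesssim n^{[\alpha+2\gamma-(s-1)(1-\beta)]/2}+n^{[\alpha-K(1-\beta-2\gamma)]/2}\to0,$$
$$\mathfrak d\kappa^p/b\lesssim n^{\alpha-\beta-p(1-\beta-2\gamma)/2}\to0 .$$
Condition (1.4) also gives $2\gamma<s_1$, so $\Gamma n^{-s_1/2}\to0$. Theorem 4.1 therefore applies with $t\to\infty$ slowly, and the left side of (4.1) is $o_P(n^{-1/2})$. This proves (1.2).

The variables $\xi_i=\sqrt{n/N}\,\langle\nabla f(\theta),e_i\rangle/\sigma_f$ are independent. By $(\mathrm M_p)$ and Lyapunov's theorem, they converge to standard normals. Let $s_\xi^2$ be their sample variance, with denominator $N-1$. The mean of $K$ of them, drawn without replacement, has variance $(1-K/N)s_\xi^2/K=2s_\xi^2/N$. Hence
$$\sqrt n(\hat f-f(\theta))/\sigma_f=\sqrt N\,\bar\xi+o_P(1),\qquad\sqrt n\,\hat\sigma/\sigma_f=s_\xi+o_P(1),$$
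which proves (i).

For (ii), put $\theta_t=\theta+t\Sigma\nabla f(\theta)/(\sqrt n\,\sigma_f)$, so that $|\theta_t-\theta|\le|t|/\sqrt n$. This submodel has a sufficient statistic with law $\mathcal N(t,1)$. By Lemma 3, $\sqrt n(f(\theta_t)-f(\theta))/\sigma_f=t+o(1)$ uniformly for $|t|\le R$. The minimax bound for a normal mean [15, Chapter 8] now gives the lower bound.

Lemma 3 also shows that, for large $n$, the network is $2\Lambda$-stable throughout the ball $|\theta'-\theta|\le R/\sqrt n$, and that its gradient varies by $o(1)$ there. Part (i) thus holds along every sequence in this ball, so $\hat f$ attains the bound. ∎

For the corollary, take $z_\ell=(Bu_\ell,\theta)$, with activations $\mathrm{id}-g$ and $\mathrm{id}$ on the two parts. The iteration contracts by the factor $1-\lambda$. Hence the network is $(3/\lambda)$-stable everywhere, and $\Gamma\lesssim\log^2n$. Theorem 5.1 applies with $\beta=0$, $K=k$, $p=2s$ and a sufficiently small $\gamma>0$.

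It remains to compare this network with $f$. We have $|u_\ell-u(\theta)|\le(1-\lambda)^\ell|u(\theta)|$. The Jacobians of $u_\ell$ and $u$ satisfy $J_{\ell+1}=A_\ell J_\ell+I$ and $J_\infty=A_\infty J_\infty+I$, where
$$\|A_\ell\|,\|A_\infty\|\le1-\lambda,\qquad\|A_\ell-A_\infty\|\le C|u_\ell-u(\theta)|^{s_1}.$$
The value and gradient of the network therefore differ from those of $f$ by at most $n^{O(1)}(1-\lambda)^{s_1L}$, which is smaller than every power of $n$. ∎

### 9.3 Proofs of Theorems 6.1 and 6.2

We use Le Cam's argument. Suppose that $f$ is constant under each of two priors, with values $2r$ apart, and that the two laws of $\bar x$ are within total variation $1/2$. Then every estimator errs by at least $r$ with probability at least $1/4$ at some point of the supports.

Let $d_0=\lfloor d/b\rfloor$, and let $\theta^{(1)},\dots,\theta^{(d_0)}$ be disjoint blocks of $b$ coordinates. The priors set any other coordinates to zero. We use
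$$f(\theta)=\Gamma'd_0^{-1/2}\sum_{i\le d_0}g(\theta^{(i)}),$$
where $\Gamma'\le\Gamma$ and $g$ has curvature at most one. This is a one-layer network, and it is $1$-stable wherever $|\nabla f|\le1$. In cases (i) and (ii) we take $\Gamma'=\Gamma$.

**Case (i).** We put random signs on a packing, as in [17]. Greedy packing and Hoeffding's inequality give at least $e^{b/8}$ points of $\{\pm\sigma/4\}^b$ at mutual Hamming distance at least $b/4$. Their Euclidean distances are at least $\rho/4$. Form $J\ge e^{b/8}/3$ disjoint pairs of these points. In each pair, independently at random, label one point $+$ and the other $-$.

Let $\pi_\pm$ be uniform on the points labelled $\pm$. Let $p_u$ be the density of $\mathcal N(u,\sigma^2I_b)$, and let $p_\pm$ be the two mixtures. Since $\int p_u^2/p_0=e^{b/16}$, averaging over the labels gives
$$\mathbb E\|p_+-p_-\|_{L^1}^2\le\mathbb E\int\frac{(p_+-p_-)^2}{p_0}\le\frac{2e^{b/16}}J\le6e^{-b/16}.\tag{9.7}$$
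Fix labels for which $\|p_+-p_-\|_{L^1}^2\le6e^{-b/16}$. The total variation is then at most $1/(2d)$ per block, and at most $1/2$ for the product priors.

With $\psi$ from (1.3), set
$$g(x)=c_s\rho^s\sum_u\operatorname{label}(u)\,\psi\big(|x-u|^2/\rho^2\big).$$
The summands have disjoint supports. Hence $\|g^{(j)}\|\le C_jc_s\rho^{s-j}$, with $C_j$ independent of $b$. Since $\rho\le1$, the bounds for $j\le k+1$ show that the curvature is at most one when $c_s$ is small. Under the two priors, $\nabla f=0$ and $f=\pm c_s\Gamma\sqrt{d_0}\,\rho^s$. Finally, $\sqrt{d_0}\,\rho\ge\sqrt{d/(2n)}$.

**Case (ii).** Let $\varphi_a$ be the $\mathcal N(0,a^2)$ density. Let $\pi_\pm$ be supported on $\{t:\cos\omega t=\pm1\}$, with weights proportional to $\varphi_\sigma(t)$. We have
$$\varphi_\sigma(t)\varphi_\sigma(x-t)=\varphi_{\sqrt2\sigma}(x)\,\varphi_{\sigma/\sqrt2}(t-x/2).$$
By Poisson summation in $t$, both mixture densities equal $\varphi_{\sqrt2\sigma}(x)\big(1+O(e^{-\omega^2\sigma^2/4})\big)$, uniformly in $x$, when $\omega\sigma$ is large. Taking $\omega=C\sqrt{n\log(ed)}$ makes their total variation at most $1/(2d)$. Let $g(t)=\frac12\omega^{-s}\cos\omega t$. Under the product priors, $\nabla f=0$ and $f=\pm\frac12\Gamma\sqrt d\,\omega^{-s}$.

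**Case (iii).** Put $d_1=bd_0\ge d/2$, $g(x)=|x|^2/2$ and $\Gamma'=\Gamma\wedge(d_1^{1/4}/\rho)$. Compare $\theta=0$ with the uniform prior on $\{\pm\sigma d_1^{-1/4}\}^{d_1}$. The $\chi^2$ divergence is
$$\cosh(d_1^{-1/2})^{d_1}-1\le e^{1/2}-1<1,$$
so the total variation is at most $1/2$. Under the second prior, $f=\Gamma'\rho\sigma/2$ and $|\nabla f|=\Gamma'\rho d_1^{-1/4}\le1$. Both vanish at zero. This proves Theorem 6.1. ∎

For Theorem 6.2, use the labelled packing of case (i) with $b=d$ and noise level $d^{-1/4}\le n^{-1/2}$. By (9.7), the total variation is at most $1/2$ when $d\ge32$, and adding noise cannot increase it. Put
$$f(\theta)=\sum_u\operatorname{label}(u)\,\psi\big(|\theta-u|^2/\sqrt d\big).$$
Then $f=\pm1$ under the two priors, which gives the lower bound.

The supports of the summands are at least $d^{1/4}/20$ apart, so each ball in the statement meets at most one of them. On that ball, $f$ is either zero or a signed translate of (1.3). The latter is a network with first-layer activations $(t-u_i)^2$ and second-layer activation $\pm\psi$. Its weights have norm one, and $\|G_{2,0}\|=2|\theta-u|/\sqrt d\le1$ on the ball. ∎

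### 9.4 Proof of Theorem 7.1

**Step 1: a norm on polynomials.** Put $r=8/\sqrt{n_0}$. Then $Lr\le8\epsilon_n^{1/4}$, and the reserved batches contain $LJKn_0=O(n\epsilon_n^{1/2})$ observations.

Write a polynomial map as $P(\theta+u)=P(\theta)+\sum_{j\ge1}P_j(u^{\otimes j})$. Here $P_j$ is a symmetric linear map from the Hilbert tensor power $(\mathbb R^d)^{\otimes j}$ to a Euclidean space. Define
$$[P]=\sum_{j\ge1}r^j\|P_j\|,\qquad[P]_+=\|P(\theta)\|_\infty+[P].$$
The map $a\otimes a'\mapsto a\circ a'$, where $\circ$ is the coordinatewise product, is a contraction on the Hilbert tensor product. Therefore
$$[P\circ Q]_+\le[P]_+[Q]_+,\qquad[GP]\le\|G\|\,[P]\quad\text{for linear }G.\tag{9.8}$$

**Step 2: accuracy of the recentering.** Uniqueness of the polar form gives
$$\mathcal U(P)-P(\theta)=\sum_{j=1}^K\binom Kj^{-1}\sum_{|T|=j}P_j\Big(\bigotimes_{i\in T}e_i\Big),$$
where the $e_i$ are the errors of the $K$ batch means. Terms with different $T$ are uncorrelated. Suppose that the $K$ batches contain $n'$ observations in total. Since $\binom Kj\ge(K/j)^j$, each coordinate of the $j$th summand has $L^2$ norm at most
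$$(j/n')^{j/2}\|P_j\|.\tag{9.9}$$

Take $n'=Kn_0$. For general noise, each coordinate of the error has $L^2$ norm at most $[P]/8$. It thus exceeds $[P]$ with probability at most $1/64$. The median of $J$ copies does so with probability at most $2^J64^{-J/2}\le e^{-2K}$.

For Gaussian noise, we use hypercontractivity: a Gaussian polynomial $\xi$ of degree $j$ satisfies $\|\xi\|_{L^q}\le(q-1)^{j/2}\|\xi\|_{L^2}$ for $q\ge2$ [6, Theorem 5.10]. With $q=2K/j$, each coordinate of the $j$th summand has $L^q$ norm at most $(r/e)^j\|P_j\|$. It therefore exceeds $r^j\|P_j\|$ with probability at most $e^{-2K}$.

Apply these bounds to $P=W_\ell H_{\ell-1,i}$, conditionally on the earlier layers. Outside an event of probability at most $LwK^2e^{-2K}\to0$,
$$\|Z_{\ell,i}(\theta)\|_\infty\le[Z_{\ell,i}]\qquad\text{for all }\ell\le L,\ i\le K.\tag{9.10}$$

**Step 3: induction over the layers.** Assume (9.10), and put
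$$a_\ell=\sum_{i=1}^K2^i[W_\ell H_{\ell-1,i}],\qquad\tilde z_\ell=W_\ell\sum_{i=0}^KH_{\ell-1,i}(\theta).$$
For $\ell\le L$, these equal $\sum_i2^i[Z_{\ell,i}]$ and $c_\ell+\sum_iZ_{\ell,i}(\theta)$. We claim that, for large $n$,
$$a_\ell\le4\Lambda r,\qquad|\tilde z_\ell-z_\ell|\le1/n\qquad(\ell\le L+1).\tag{9.11}$$

Suppose that (9.11) holds at a layer $m\le L$. Then $\|c_m-z_m\|_\infty\le Cr$ and $\sum_i2^i[Z_{m,i}]_+\le2a_m$. By Cauchy's estimate, $|\phi^{(j)}(c)|/j!\le A$ for real $c$ and $j\ge2$. Put $Q_{m,i}=H_{m,i}-D_mZ_{m,i}$. Expanding $\phi_m$ at $c_m$ and using (9.8) gives
$$\sum_{i=1}^K2^i[Q_{m,i}]\le A\|c_m-z_m\|_\infty a_m+A\sum_{j\ge2}(2a_m)^j\le Cr^2 .$$

Now evaluate the same expansion at $x=\theta$ and $t=1$. In each coordinate, the terms of order greater than $K$ in $t$ sum in absolute value to at most
$$2^{-K}A\sum_{j\ge2}a_m^j\le2^{-K}\le(wn)^{-2}.$$
Consequently,
$$\sum_{i=0}^KH_{m,i}(\theta)=h_m+D_m(\tilde z_m-z_m)+E_m,\qquad|E_m|\le(1+A)n^{-2}.$$

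Suppose that (9.11) holds for all $m<\ell$. Unrolling the two recursions gives
$$W_\ell H_{\ell-1,i}=G_{\ell,0}H_{0,i}+\sum_{1\le m<\ell}G_{\ell,m}Q_{m,i}+\text{constant},\qquad\tilde z_\ell-z_\ell=\sum_{1\le m<\ell}G_{\ell,m}E_m.\tag{9.12}$$
Hence $a_\ell\le2\Lambda r+C\Lambda Lr^2$ and $|\tilde z_\ell-z_\ell|\le\Lambda(1+A)L/n^2$. Since $Lr\to0$ and $L/n\to0$, this proves (9.11).

**Step 4: the final stage.** By (9.11) and (9.12) at $\ell=L+1$,
$$F(x)=F(\theta)+\langle\nabla f(\theta),x-\theta\rangle+R(x),$$
where $|F(\theta)-f(\theta)|\le1/n$, $R(\theta)=0$ and $[R]\le CLr^2$.

The final batches contain $n'=n(1-O(\epsilon_n^{1/2}))$ observations, and $n'r^2\ge64K$ for large $n$. The sequence $(j/(n'r^2))^{j/2}$ therefore decreases on $1\le j\le K$. By (9.9), the conditional $L^2$ norm of $\mathcal U(R)$ is at most
$$\frac{[R]}{r\sqrt{n'}}\le\frac{C\epsilon_n^{1/4}}{\sqrt n}.$$
Replacing the mean of these $n'$ observations by $\bar x$ changes the linear term by a centered variable of variance at most $\Lambda^2(1/n'-1/n)=O(\epsilon_n^{1/2}/n)$. This proves (i).

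**Step 5: the lower bound.** Let the coordinates of $\theta$ be i.i.d. with density $(1\pm\sin\omega t)\varphi_1(t)$, where $\omega^2=2(n+1)\log(4d)$. Each coordinate of $\bar x$ then has density
$$\varphi_{\sqrt{1+1/n}}(x)\Big(1\pm e^{-\omega^2/(2n+2)}\sin\frac{n\omega x}{n+1}\Big).$$
The two product laws are therefore within total variation $1/4$.

Under the two priors, $f(\theta)$ has variance at most one and mean $\pm\sqrt d\,I$, where
$$I=\operatorname{Im}\int\tanh(t)\,e^{i\omega t}\varphi_1(t)\,dt .$$
Shift the contour to $\operatorname{Im}t=\pi$. It crosses only the simple pole at $i\pi/2$, so
$$I=\sqrt{2\pi}\,e^{\pi^2/8}e^{-\pi\omega/2}+O(e^{-\pi\omega}).$$
Since $\log d\ge20n$, we have $\pi\omega\le(\pi/\sqrt{10}+o(1))\log d$. As $\pi<\sqrt{10}$, it follows that $\sqrt d\,I\to\infty$.

Testing the two priors by the sign of $T$ now shows that $\sup_\theta\mathbb P_\theta(|T-f(\theta)|\ge1)\ge3/8-o(1)$, uniformly in $T$. ∎

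### 9.5 Proof of Technical Lemmas

**Proof of Lemma 1.** If $T\cap T'\ne\emptyset$, every term of $\chi_T*\chi_{T'}$ vanishes. If $T$ and $T'$ are disjoint subsets of $Q$, a uniformly random $K$-subset of $Q$ contains $T$ and avoids $T'$ with probability $(K)_{|T|}(K)_{|T'|}/(2K)_{|T|+|T'|}$. Hence, for disjoint $T$ and $T'$,
$$(\chi_T*\chi_{T'})(Q)=\frac{1\{T\cup T'\subset Q\}}{(2K)_{|T|+|T'|}}=(\chi_{T\cup T'}*\mathbf 1)(Q).$$
Applying $U^{-1}$ proves (i).

For (ii), factors equal to $\mathbf 1$ drop out of any $\star$-product. Symmetric multilinear maps therefore obey the binomial formula when a multiple of $\mathbf 1$ is added to $X$. It follows that $\mathcal T_cP(X)$ does not depend on $c$ when $P$ is a polynomial of degree at most $k$.

Let $P$ be the Taylor polynomial of $\phi$ of degree $k$ at $\bar X$. Then $\mathcal T_{\bar X}\phi(X)=\mathcal T_cP(X)$. Taylor's theorem gives $\|P^{(j)}(c)-\phi^{(j)}(c)\|\le\Gamma_\ell|\bar X-c|^{s-j}$ for $0\le j\le k$. Since $|\bar X-c|\le|X-c\mathbf 1|$, the claim follows. ∎

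**Proof of Lemma 2.** By the Marcinkiewicz–Zygmund inequality, every linear form in $e_i$ has $L^p$ norm at most $C_pM$ times its $L^2$ norm. Minkowski's inequality in $L^{p/2}$ extends this to linear maps with Euclidean values.

For multilinear $F$, apply this bound to one $e_i$, conditionally on the others. The resulting conditional $L^2$ norm is the Euclidean norm of a multilinear map in the remaining variables. Induction on $|T|$ finishes the proof. ∎

**Proof of Lemma 3.** Mark quantities evaluated at $\theta+u$ with a tilde. The activations of layer $m$ satisfy $\|\phi'(x)-\phi'(y)\|\le\Gamma_m|x-y|^{s_1}$. Hence
$$\tilde z_\ell-z_\ell=G_{\ell,0}u+\sum_{1\le m<\ell}G_{\ell,m}E_m,\qquad\|E_m\|_2\le\Gamma_m\|\tilde z_m-z_m\|_*^{1+s_1}.$$
For small $c_\Lambda$, induction gives $\|\tilde z_\ell-z_\ell\|_*\le2\Lambda|u|$. Thus $\|\tilde D_j-D_j\|\le\Gamma_j(2\Lambda|u|)^{s_1}$. Now use the identity
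$$\tilde G_{\ell,m}-G_{\ell,m}=\sum_{m<j<\ell}G_{\ell,j}(\tilde D_j-D_j)\tilde G_{j,m}.$$
A second induction on $\ell$ gives $\|\tilde G_{\ell,m}-G_{\ell,m}\|\le2\Lambda^2\Gamma(2\Lambda|u|)^{s_1}\le\Lambda$. Both assertions follow. ∎
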